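# Exact Risk and the Price of Adaptation in the Wicksell Problem under Squared Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distribution function of squared ball radii in the Wicksell problem is estimated under integrated squared loss, on small Sobolev neighborhoods of smoothness β with a bounded moment of some order p > 1/2. The exact minimax constant at the rate $\log n/n$, known for integer β ≥ 2, is obtained for all real β > 1. For an unknown β in a finite subset of (1, ∞), the attainable vectors of risks are described, up to closure, by a finite-dimensional Gaussian problem. In particular, an estimator that is efficient for one smoothness has infinite normalized risk for every smaller one. For β = 1 the minimax rate is $\log^{3/2}n/n$, and its constant is found in the limit of small neighborhoods. For 1/2 < β < 1 the rate is $n^{-2+1/\beta}$.

## 1. INTRODUCTION

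Balls of random size are scattered in an opaque medium, and one sees only the circles cut from them by a plane. The Wicksell problem [1] asks for the size distribution of the balls. Let $F$, with $F(0)=0$, be the distribution function of the squared ball radii. Put $S=1-F$, $m=\int\sqrt y\,dF(y)$, and $v=\sqrt\pi/(2m)$. The squared circle radii $X_1,\dots,X_n$ are independent, with distribution function $G$ and density

$$g(x)=\frac1{2m}\int_x^\infty\frac{dF(y)}{\sqrt{y-x}}.\tag{1}$$

The Abel operator $\mathcal Iu(y)=\pi^{-1/2}\int_y^\infty u(x)(x-y)^{-1/2}dx$ satisfies $\mathcal I^2u(y)=\int_y^\infty u$. Therefore,

$$V:=\mathcal Ig=vS,\qquad S=V/V(0).\tag{2}$$

Thus one has to estimate both the curve $V$ and its value at the origin.

For estimation at a fixed point, the rate $\sqrt{\log n/n}$ was found by Groeneboom and Jongbloed [2], and the exact constant by Golubev and Levit [3]. Gili, Jongbloed, and van der Vaart [4] showed that, for a fixed $F$ with given local power behavior, the isotonic estimator attains the efficient pointwise variance without knowing the exponents.

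The work closest to ours is that of Golubev and Enikeeva [5]. They found the exact locally minimax risk in $\mathbf L_2(0,\infty)$ for a known integer smoothness $\beta\ge2$, under a moment condition of order greater than $3/2$. Second-order and adaptive estimation of the fractional derivative itself were studied in a white noise model in [6, 7], where there is no division by $V(0)$. We determine what is attainable in the setting of [5] when β is unknown, and we treat all real $\beta>1/2$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbf L_2(0,\infty)$. For integer β put $\|u\|_\beta=\|u\|+\|u^{(\beta)}\|$, as in [5]. For other β let $\|u\|_\beta$ be the least $H^\beta(\mathbb R)$ norm of an extension of $u$. Fix $p>1/2$, $M>0$, and a distribution function $F_0$ with $\int y^pdF_0<M$; the subscript 0 marks quantities attached to $F_0$. When $\|S_0\|_\beta<\infty$, define

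$$\mathcal B^\beta_\varepsilon=\Big\{F:\ \|F-F_0\|_\beta\le\varepsilon,\ \int y^pdF\le M\Big\}.$$

Throughout, $L=\log n$. For a sequence of estimators $\widetilde F$, put $R^n(\widetilde F,F)=\mathbf E\|\widetilde F-F\|^2$ and

$$r_\beta(\widetilde F,\varepsilon)=\limsup_{n\to\infty}\frac nL\sup_{F\in\mathcal B^\beta_\varepsilon}R^n(\widetilde F,F),\qquad r_\beta(\widetilde F)=\lim_{\varepsilon\to0}r_\beta(\widetilde F,\varepsilon).$$

By the Sobolev embeddings, $r_\beta(\widetilde F)$ is nonincreasing in β. The minimax risk is $\mathcal R^n_\beta(\varepsilon)=\inf_{\widetilde F}\sup_{F\in\mathcal B^\beta_\varepsilon}R^n(\widetilde F,F)$.

We now construct the estimator. Fix $1<\beta_1<\dots<\beta_k$ and set

$$\tau_l=\frac1{2\beta_l-1},\quad\tau_{k+1}=0,\quad d_l=\tau_l-\tau_{l+1},\quad h_l=n^{-1/(2\beta_l)},\quad a_l=n^{-\tau_l}/L.$$

Let $K$ be a bounded kernel on $[0,1]$ with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta_k\rceil$. Put

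$$\varphi_h(x)=\frac1{\sqrt\pi}\int_0^1\frac{K(u)\mathbf 1\{x>hu\}}{\sqrt{x-hu}}\,du.$$

The first $n_0=\lfloor n/L\rfloor$ observations form a pilot sample. From the remaining $N=n-n_0$ we compute

$$\widehat V_h(y)=\frac1N\sum_{t>n_0}\varphi_h(X_t-y),\qquad V_h(y):=\mathbf E\widehat V_h(y)=\int_0^1K(u)V(y+hu)\,du.$$

Let $Y_l=\widehat V_{a_l}(0)$, where $K$ is replaced by $K_0=\mathbf 1_{[0,1]}$ if $\beta_l\le3/2$, and let $Y_{k+1}=0$.

The pilot sample has two uses. First, with $D_j=\varphi_{h_j}-\varphi_{h_1}$, it selects an index:

$$\widehat b_j=\frac1{n_0(n_0-1)}\sum_{t\ne t'\le n_0}\langle D_j(X_t-\cdot),D_j(X_{t'}-\cdot)\rangle,\qquad\hat\jmath=\max\{j:\widehat b_j\le\sqrt L/n\}.$$

Second, it estimates $g(0)$ by $\widehat\gamma$, the projection of $\sqrt n\,n_0^{-1}\#\{t\le n_0:X_t\le n^{-1/2}\}$ onto $[1/L,L]$.

Write $\Sigma z=z_1+\dots+z_k$. A *rule* is a measurable function $\delta:\mathbb R^k\to\mathbb R$. It is *regular* if $\delta(z)-\Sigma z$ is bounded and Lipschitz. Given regular rules $\delta_1,\dots,\delta_k$, put

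$$\widehat s=\Big(\frac{\widehat\gamma L}{\pi n}\Big)^{1/2},\quad\widehat Z_l=\frac{Y_l-Y_{l+1}}{\widehat s},\quad\widehat v=\widehat s\,\delta_{\hat\jmath}(\widehat Z),\qquad\widehat F=1-\frac{\widehat V_{h_{\hat\jmath}}}{\max(\widehat v,1/L)}.\tag{3}$$

The construction does not use $F_0$, ε, $p$, or $M$.

## 2. MAIN RESULTS

For $\beta>1$, set

$$A=\frac{4m_0^2}{\pi^2},\qquad B=A\,g_0(0)\|S_0\|^2,\qquad\sigma_\beta^2=\frac A{2\beta}+\frac B{2\beta-1}.$$

Consider the estimation of $\Sigma\theta$ from independent observations $Z_l\sim\mathcal N(\theta_l,d_l)$, $l=1,\dots,k$. Define

$$\Theta_i=\{\theta\in\mathbb R^k:\ \theta_l=0\text{ for }l<i;\ \ \theta_l\ge0\text{ for those }l<k\text{ with }\beta_l<3/2\},$$

$$\rho_i(\delta)=\sup_{\theta\in\Theta_i}\mathbf E_\theta\big(\delta(Z)-\Sigma\theta\big)^2.$$

The sign constraints come from the monotonicity of $F$.

**Theorem 1.** *Let $\|S_0\|_{\beta_k}<\infty$. If $\beta_1<3/2<\beta_k$, assume that $3/2$ is one of the $\beta_l$. Then estimator (3) satisfies*

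$$r_{\beta_i}(\widehat F)\le\max_{j\ge i}\Big[\frac A{2\beta_j}+B\rho_i(\delta_j)\Big],\qquad i=1,\dots,k.$$

**Theorem 2.** *Let $\|S_0\|_{\beta_k}<\infty$. For any sequence of estimators $\widetilde F$ there are rules $\delta_1,\dots,\delta_k$ such that*

$$r_{\beta_i}(\widetilde F)\ge\max_{j\ge i}\Big[\frac A{2\beta_j}+B\rho_i(\delta_j)\Big],\qquad i=1,\dots,k.$$

*The same holds for $r_{\beta_i}(\widetilde F,\varepsilon)$ with any fixed $\varepsilon>0$, and also when $n$ runs through a subsequence.*

Every rule can be replaced by a regular one at an arbitrarily small cost in risk (Lemma 10). The two theorems therefore describe, up to closure, all attainable vectors of risks. The condition on $3/2$ loses nothing: since $r_\beta$ is nonincreasing, this point can be added to the list with the bound already required at $\beta_1$.

For $k=1$ we have $\inf_\delta\rho_1(\delta)=\tau_1$, attained by $\delta(z)=z$. This gives the result of [5] for all real $\beta>1$ and under a weaker moment condition. Here and below, an inner limit in $n$ may be read as either the upper or the lower limit.

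**Corollary 1.** *If $\beta>1$ and $\|S_0\|_\beta<\infty$, then $\lim_{\varepsilon\to0}\lim_{n\to\infty}(n/L)\mathcal R^n_\beta(\varepsilon)=\sigma_\beta^2$.*

For $k=2$ the answer involves Bickel's problem of estimating a normal mean while doing well at a point [8]. With $\zeta\sim\mathcal N(0,1)$, put

$$\Phi(s)=\inf\Big\{\sup_t\mathbf E(\delta(t+\zeta)-t)^2:\ \mathbf E\delta(\zeta)^2\le s\Big\},\qquad s>0.$$

The supremum is over $t\in\mathbb R$ if $\beta_1\ge3/2$, and over $t\ge0$ otherwise. In both cases $\Phi(s)\sim2\log(1/s)$ as $s\to0$ (see the Appendix).

**Corollary 2.** *Let $1<\beta_1<\beta_2$, $\|S_0\|_{\beta_2}<\infty$, and $s>0$. Then*

$$\inf\big\{r_{\beta_1}(\widetilde F):\ r_{\beta_2}(\widetilde F)\le\sigma^2_{\beta_2}+Bd_1s\big\}\ge\max\big\{\sigma^2_{\beta_1},\ \sigma^2_{\beta_2}+Bd_1\Phi(s)\big\}.\tag{4}$$

*Equality holds if $\beta_1\ge3/2$ or $\beta_2\le3/2$. In all cases, $r_{\beta_2}(\widetilde F)=\sigma^2_{\beta_2}$ implies $r_{\beta_1}(\widetilde F)=\infty$.*

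Define the price of adaptation on an interval by

$$\Lambda=\inf_{\widetilde F}\sup_{\beta_-\le\beta\le\beta_+}r_\beta(\widetilde F)/\sigma_\beta^2.$$

**Corollary 3.** *If $1<\beta_-<\beta_+$ and $\|S_0\|_{\beta_+}<\infty$, then $1<\Lambda<\infty$. If $\|S_0\|_\beta<\infty$ for all β, then, for fixed $\beta_->1$,*

$$\Lambda\sim\frac{2B}{(2\beta_--1)\sigma^2_{\beta_-}}\log\beta_+,\qquad\beta_+\to\infty.$$

For $\beta\le1$ the rate itself changes.

**Theorem 3.** *Let $\|S_0\|_\beta<\infty$. If $\beta=1$, then*

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac n{\varepsilon L^{3/2}}\mathcal R^n_1(\varepsilon)=\frac{2m_0\|S_0\|^2}{\sqrt3\,\pi^2}.$$

*If $1/2<\beta<1$, then $\mathcal R^n_\beta(\varepsilon)\asymp n^{-2+1/\beta}$ for every sufficiently small $\varepsilon>0$.*

**Remark 1.** Theorem 1 and Remark 1 of [5] also assert the constant $\sigma_\beta^2$ for $\beta=1$. Theorem 3 shows that this case must be excluded. The reason is that $g$ is not uniformly bounded near the origin on an $H^1$ neighborhood.

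That adaptation has a price for linear functionals is well known [9–11]. Gaussian problems with nested parameter sets are studied in [8, 12]. Here the price is a constant factor, and it does not split into separate contributions from $V$ and $V(0)$. The smoothness $\beta_j$ of the curve as a whole can be learned from the data, while its smoothness $\beta_i$ at the origin cannot; this produces the maximum over $j$. There is no conflict with [4], where the risk is not maximized over Sobolev neighborhoods.

## 3. PROOF OF THEOREM 1

In this section ε is small. The constants $C,c>0$ and the symbols $O$ and $o$ are uniform over the neighborhood considered.

**Lemma 1.** *Let $\beta>1/2$. Uniformly on $\mathcal B^\beta_\varepsilon$, we have $\mathbf E\log^2(2+X_1)\le C$, and $m\to m_0$, $\|S\|\to\|S_0\|$ as $\varepsilon\to0$. If $\beta>1$, then also $g\le C$, $|g(x)-g(x')|\le C|x-x'|^c$, and $g(0)\to g_0(0)>0$ as $\varepsilon\to0$.*

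**Proof.** Since $2m=\int S(y)y^{-1/2}dy$ and $S(y)\le My^{-p}$, for any $0<a<b$ we have

$$|m-m_0|\le\sqrt a+\varepsilon\log^{1/2}(b/a)+Cb^{1/2-p}.$$

By (1), $\mathbf EX_1^{p-1/2}\le C\int y^pdF$. This proves the first part.

If $\beta>1$, the density $f=F'$ satisfies $\|f\|_{\mathbf L_q}\le C$ and $\|f-f_0\|_{\mathbf L_q}\le C\varepsilon$ for some $q\in(2,\infty)$. We have $g=v\mathcal If$ and

$$|\mathcal Iu|\le C_b\|u\|_{\mathbf L_q}+b^{-1/2}\|u\|_{\mathbf L_1}\quad\text{for every }b>0.$$

Apply this to $f$ and to $f-f_0$. Finally, the norm of $x_+^{-1/2}-(x-a)_+^{-1/2}$ in $\mathbf L_{q/(q-1)}(\mathbb R)$ equals $Ca^{1/2-1/q}$, which gives the Hölder condition. △

For both kernels, $\varphi_h(x)=h^{-1/2}\varphi_1(x/h)$. Taylor's formula gives, for $x>0$,

$$|\varphi_h(x)|\le\frac C{\sqrt{x+h}},\qquad\Big|\varphi_h(x)-\frac1{\sqrt{\pi x}}\Big|\le\frac C{\sqrt x}\min\Big(1,\frac hx\Big).\tag{5}$$

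We shall use the following bound for the mean $\bar\eta$ of $N$ independent copies of a centered variable η in a Hilbert space:

$$\mathbf E\|\bar\eta\|^4\le3N^{-2}(\mathbf E\|\eta\|^2)^2+N^{-3}\mathbf E\|\eta\|^4.\tag{6}$$

**Lemma 2.** *Let $F\in\mathcal B^\beta_\varepsilon$, $1/2<\beta\le\beta_k$, and $h\le1/2$.*

(a) *We have $\|V_h-V\|\le Ch^\beta$ and $|V_h(0)-v|\le Ch^{\beta-1/2}$. For the kernel $K_0$ and $\beta\le3/2$, the second bound holds with an extra factor $\log^{1/2}(1/h)$.*

(b) *If $h\ge1/n$, then*

$$\mathbf E\|\widehat V_h-V_h\|^2\le\frac{\log(1/h)+C}{\pi N},\quad\mathbf E\|\widehat V_h-V_h\|^4\le\frac{CL^2}{N^2},\quad\mathbf E\langle\widehat V_h-V_h,S\rangle^2\le\frac CN.$$

(c) *If $\beta\ge\beta_1$, then*

$$\operatorname{Cov}(Y_l,Y_{l'})=\frac{g(0)L}{\pi n}\big(\min(\tau_l,\tau_{l'})+o(1)\big),\qquad\mathbf E(Y_l-\mathbf EY_l)^4\le\frac{CL^2}{n^2}.$$

**Proof.** (a) Extend $V$ to an element of $H^\beta(\mathbb R)$ of bounded norm. The kernel is one-sided, so the extension does not affect $V_h$ on $[0,\infty)$. The Fourier transform of $K$ differs from 1 by at most $C\min(1,|\omega|^{\beta+1})$, and that of $K_0$ by at most $C\min(1,|\omega|)$. Apply the Parseval identity for the first bound, and Fourier inversion with the Cauchy–Schwarz inequality for the others.

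(b) By (5),

$$\|\varphi_h(x-\cdot)\|^2\le\pi^{-1}\log(1+x/h)+C.\tag{7}$$

Together with Lemma 1 and (6), this gives the first two bounds. Since $S(y)\le my^{-1/2}$, we also have

$$|\langle\varphi_h(x-\cdot),S\rangle|\le C\int_0^x\frac{dy}{\sqrt{y(x-y)}}=C\pi,$$

which gives the third.

(c) Let $a\le a'\le1$, and allow either kernel in each factor. Split the integral at $a'$ and 1. Then (5) and Lemma 1 give

$$\int\varphi_a\varphi_{a'}g=\pi^{-1}g(0)\log(1/a')+O(1).$$

The means $\mathbf EY_l$ are bounded, so the covariance formula follows. For the fourth moment use (6) and $\int\varphi_{a_l}^4g\le C/a_l\le Cn$. △

The next inequality linearizes the ratio in (3).

**Lemma 3.** *For any $\widehat V$ and $\widehat v$, put $\Delta=\widehat V-V$, $\xi=\widehat v-v$, and $\widehat S=\widehat V/\max(\widehat v,1/L)$. For large $n$,*

$$\|\widehat S-S\|^2\le(1+C/L)v^{-2}\|\Delta-\xi S\|^2+CL^4\xi^2(\|\Delta\|^2+\xi^2).$$

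**Proof.** With $v_+=\max(\widehat v,1/L)$, we have $\widehat S-S=(\Delta-(v_+-v)S)/v_+$ and $|v_+-v|\le|\xi|$. If $|\xi|\le v/L$, then $v_+=\widehat v$ and the first term suffices. Otherwise use $v_+\ge1/L$ and $1\le L^2\xi^2/v^2$. △

**Lemma 4.** *Let $F\in\mathcal B^{\beta_i}_\varepsilon$ and $\Omega=\{\hat\jmath\ge i,\ |\widehat\gamma/g(0)-1|\le1/L\}$. Then*

$$\mathbf P(\Omega^c)\le Cn^{-c},\qquad\mathbf E\|V_{h_{\hat\jmath}}-V\|^2\le C\sqrt L/n.$$

**Proof.** Before projection, $\widehat\gamma$ has bias $O(n^{-c})$ and variance $O(L/\sqrt n)$. The Chebyshev inequality handles its part of Ω.

Put $b_j=\mathbf E\widehat b_j=\|V_{h_j}-V_{h_1}\|^2$. By (5), $\|D_j\|_{\mathbf L_1}\le Ch_k^{1/2}$. Since $g\le C$, the Young inequality gives

$$\mathbf E\langle D_j(X_1-\cdot),u\rangle^2\le Ch_k\|u\|^2.$$

Take first $u=V_{h_j}-V_{h_1}$ and then $u=D_j(X_2-\cdot)$. By (7) and the variance formula for a $U$-statistic,

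$$\operatorname{Var}\widehat b_j\le Ch_k\big(b_jL/n+L^3/n^2\big).$$

Lemma 2(a) gives $b_i\le C/n$. Hence $\mathbf P(\hat\jmath<i)\le\mathbf P(\widehat b_i>\sqrt L/n)\le Ch_kL^2$.

If $b_j>2\sqrt L/n$, then

$$b_j\mathbf P(\hat\jmath=j)\le4b_j^{-1}\operatorname{Var}\widehat b_j\le Ch_kL^{5/2}/n.$$

Therefore $\mathbf Eb_{\hat\jmath}\le C\sqrt L/n$. It remains to note that $\|V_{h_1}-V\|^2\le C/n$. △

**Proof of Theorem 1.** Let $F\in\mathcal B^{\beta_i}_\varepsilon$, and let $\mathbf E'$ denote expectation given the pilot sample. Write $\delta_j(z)=\Sigma z+u_j(z)$, so that $\widehat v=Y_1+\widehat s\,u_{\hat\jmath}(\widehat Z)$. Lemma 2(a), applied with smoothness $\beta_l$, gives

$$|\mathbf EY_l-v|\le Cn^{-1/2},\qquad l\le i.\tag{8}$$

Since $\widehat\gamma\le L$, Lemma 2(c) now yields $\mathbf E'\xi^4\le CL^4/n^2$ for every pilot sample.

We evaluate $\mathbf E'\xi^2$ on Ω. Put $\theta^*=\mathbf E'\widehat Z$ and $W=\widehat Z-\theta^*$. By (8), $\theta^*_l=o(1)$ for $l<i$. If $l<k$ and $\beta_l<3/2$, then $\beta_{l+1}\le3/2$ by assumption, so $Y_l$ and $Y_{l+1}$ both use $K_0$. Since $V$ is nonincreasing and $a_l<a_{l+1}$, we get $\theta_l^*\ge0$. Thus $\theta^*$ lies within $o(1)$ of a point $\theta\in\Theta_i$.

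The vector $W$ is a sum of independent centered terms bounded by $C(a_1nL)^{-1/2}\to0$. By Lemma 2(c), its covariance tends to $\operatorname{diag}(d_l)$. Along any sequence of distributions $F$ and pilot samples in Ω, the Lindeberg theorem applies and the second moments converge. Hence $W$ can be coupled with $W'\sim\mathcal N(0,\operatorname{diag}(d_l))$ so that $\mathbf E'|W-W'|^2=o(1)$. By (8) and the Lipschitz condition, in conditional mean square,

$$\xi/\widehat s=\Sigma W+u_{\hat\jmath}(\theta^*+W)+o(1)=\delta_{\hat\jmath}(\theta+W')-\Sigma\theta+o(1).$$

Consequently, on Ω,

$$\mathbf E'\xi^2\le\frac{g(0)L}{\pi n}\big(\rho_i(\delta_{\hat\jmath})+o(1)\big).\tag{9}$$

In particular, $\mathbf E\xi^2=O(L/n)$.

For $\Delta=\widehat V_{h_{\hat\jmath}}-V$, Lemma 2(b) gives

$$\mathbf E'\|\Delta\|^2\le\frac{(1+o(1))L}{2\pi\beta_{\hat\jmath}n}+\|V_{h_{\hat\jmath}}-V\|^2.\tag{10}$$

By Lemmas 2(b) and 4, $\mathbf E\langle\Delta,S\rangle^2=O(\sqrt L/n)$. Therefore the cross term satisfies $\mathbf E|\xi\langle\Delta,S\rangle|=O(L^{3/4}/n)$.

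The last term in Lemma 3 has expectation $O(L^8/n^2)$, by the fourth moment bounds and Lemma 4. The event $\Omega^c$ contributes $o(L/n)$. Combining Lemma 3 with (9) and (10), we obtain

$$\frac nLR^n(\widehat F,F)\le\frac1{\pi v^2}\max_{j\ge i}\Big[\frac1{2\beta_j}+g(0)\|S\|^2\rho_i(\delta_j)\Big]+o(1).$$

Since $1/(\pi v^2)=4m^2/\pi^2$, Lemma 1 completes the proof. △

## 4. LOWER BOUND

It is convenient to perturb $g$ directly. Suppose that $g$ is a probability density and that $V=\mathcal Ig$ is continuous, nonincreasing, and vanishes at infinity. Then $g$ is the density (1) corresponding to $S=V/V(0)$. This is seen by applying $\mathcal I$ once more and comparing tails.

As in [3, 5], we use the van Trees inequality, in the following form [13]. Let a vector ν have independent coordinates with a smooth density on an interval, vanishing at the endpoints and having Fisher information $I_0$. Let the density of an observation be affine in ν, with information matrix at most $I$ times the identity. Then any estimator $\widetilde\xi$ of a smooth function $\xi(\nu)$ satisfies

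$$\mathbf E(\widetilde\xi-\xi(\nu))^2\ge\frac{|\mathbf E\nabla\xi(\nu)|^2}{nI+I_0}.\tag{11}$$

We take a squared-cosine prior. On an interval of length $2b$ it has $I_0=\pi^2/b^2$.

The perturbations at the origin are versions of the truncated function $1/x$ used in [3, 5]. We need one for each block of scales. Let Ψ be smooth and nonincreasing, equal to 1 near the origin and to 0 on $[1,\infty)$. Then $\psi=\mathcal I(-\Psi')$ is bounded, nonnegative, and supported in $[0,1]$, and $\mathcal I\psi=\Psi$. For a weight $z$ with $0\le z\le\bar z$, supported in $[\sqrt L,t_*]$, put

$$U_z(y)=\int z(t)\Psi(e^ty)\,dt,\qquad\chi_z(x)=\int z(t)e^{t/2}\psi(e^tx)\,dt.$$

**Lemma 5.** *We have $\mathcal I\chi_z=U_z$ and $U_z(0)=\int z$. The function $U_z$ is nonincreasing, and both functions vanish beyond $e^{-\sqrt L}$. For $\beta>1/2$,*

$$\|U_z\|+\int\chi_z\le C\bar ze^{-\sqrt L/2},\qquad\|U_z\|_\beta\le C\bar ze^{(\beta-1/2)t_*},$$

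$$|U_z'|\le C\bar ze^{t_*},\qquad\chi_z\le C\bar ze^{t_*/2}.$$

*Moreover, $e^{-u/2}\chi_z(e^{-u})=(z*q)(u)$, where $q\ge0$ is supported in $[0,\infty)$, does not depend on $n$, and satisfies $\int q=\sqrt\pi$.*

**Proof.** The first assertions follow by scaling and integration in $t$. The last holds with $q(r)=e^{-r/2}\psi(e^{-r})$, since $\int q=\int\psi(x)x^{-1/2}dx=\sqrt\pi\,\Psi(0)$. △

Let $U_l$ and $\chi_l$ correspond to the indicator of $E_l=[\tau_{l+1}L+\sqrt L,\ \tau_lL-\sqrt L]$. By dominated convergence,

$$\int\chi_l\chi_{l'}=\iint q(r)q(r')\,\big|(E_l+r)\cap(E_{l'}+r')\big|\,dr\,dr'=\pi Ld_l\mathbf 1\{l=l'\}+o(L).\tag{12}$$

Fix $\varepsilon>0$, $\eta\in(0,1)$, and an index $j$. Take as the base point

$$F_*(y)=(1-\alpha)F_0(y)+\alpha(1-e^{-y}),$$

with $\alpha>0$ so small that $\int y^pdF_*<M$ and $\|F_*-F_0\|_{\beta_i}<\varepsilon$ for all $i$. A star marks quantities attached to $F_*$, and $\gamma=g_*(0)$. The density $g_*$ is continuous and positive. Hence there are $0<x_0<1<x_1$ and a finite partition of $[x_0,x_1]$ into intervals $Q$ such that

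$$\sum_Qg_Q|Q|\ge1-\eta,\qquad g_Q=\inf_Qg_*.$$

Let $w$ be a compactly supported orthonormal wavelet of class $C^r$, with integer $r>\beta_k$. It satisfies $\int w=0$ and $\sum_{s\in\mathbb Z}|\widehat w(2^s\omega)|^2=1$ almost everywhere, where $\widehat w$ is its Fourier transform [14].

Let $J$ be the largest integer with $2^J\le(n/L)^{1/(2\beta_j)}$. Let $\lambda=(s,t)$ run over the indices with $0\le s\le J$ for which $w(2^sx-t)$ is supported inside some $Q$. Put

$$\omega_\lambda(x)=\sqrt{g_Q}\,2^{s/2}w(2^sx-t),\qquad\phi_\lambda=\mathcal I\omega_\lambda,\qquad\bar\nu=L^{1/4}n^{-1/2},\qquad\mathsf e=S_*/\|S_*\|.$$

**Lemma 6.** *We have*

$$\sum_\lambda\|\phi_\lambda\|^2\ge\frac{(1-\eta+o(1))L}{2\pi\beta_j},\qquad\sum_\lambda\big(\phi_\lambda(0)^2+\langle\phi_\lambda,\mathsf e\rangle^2\big)\le C.$$

*Uniformly in $|\nu_\lambda|\le\bar\nu$,*

$$\sup\Big|\sum\nu_\lambda\omega_\lambda\Big|+\sup\Big|\sum\nu_\lambda\phi_\lambda'\Big|+\Big\|\sum\nu_\lambda\phi_\lambda\Big\|_{\beta_j}\to0.$$

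**Proof.** We have $\phi_\lambda(y)=\sqrt{g_Q}\,\phi(2^sy-t)$ with $\phi=\mathcal Iw$. The Fourier multiplier of $\mathcal I$ has modulus $|\omega|^{-1/2}$, so

$$\int_{\mathbb R}\phi^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\widehat w(\omega)|^2}{|\omega|}\,d\omega=\frac{\log2}\pi.$$

Since $\int\omega_\lambda=0$ and the support of $\omega_\lambda$ lies to the right of $x_0$,

$$|\phi_\lambda(y)|\le C2^{-3s/2}(1+|y|)^{-3/2},\qquad y\le0.$$

Each $Q$ carries $2^s|Q|+O(1)$ indices of level $s$. Summation gives $\sum\phi_\lambda(0)^2\le C$ and

$$\sum\|\phi_\lambda\|^2\ge\pi^{-1}(1-\eta)J\log2-C.$$

Next, $\langle\phi_\lambda,\mathsf e\rangle$ is the inner product of $\omega_\lambda$ with $\pi^{-1/2}\int_0^x\mathsf e(y)(x-y)^{-1/2}dy$. This function is bounded on $[0,x_1]$, so the Bessel inequality applies.

The derivatives of $w$ have zero integral. Therefore $|\phi^{(i)}(y)|\le C(1+|y|)^{-3/2}$ for $0\le i\le r$. Hence the level-$s$ part $P_s$ of $\sum\nu_\lambda\phi_\lambda$ satisfies $|P_s^{(i)}|\le C\bar\nu2^{si}$, and it vanishes beyond $x_1$. Interpolation gives $\|P_s\|_{\beta_j}\le C\bar\nu2^{s\beta_j}$.

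The three quantities in the last assertion are thus $O(\bar\nu2^{J/2})$, $O(\bar\nu2^J)$, and $O(L^{-1/4})$. They tend to zero because $\beta_j>1$. △

Put $\bar\chi_l=\chi_l-g_*\int\chi_l$ and $\bar U_l=\mathcal I\bar\chi_l$. For $|\nu_\lambda|\le\bar\nu$, define

$$g_{\theta,\nu}=g_*+\sum_lc_l\bar\chi_l+\sum_\lambda\nu_\lambda\omega_\lambda,\qquad c_l=\frac{\theta_l}{d_l}\Big(\frac\gamma{\pi nL}\Big)^{1/2}+\frac{\mathbf 1\{l=k\}}{\sqrt n},\tag{13}$$

and let $V_{\theta,\nu}=\mathcal Ig_{\theta,\nu}$ and $S_{\theta,\nu}=V_{\theta,\nu}/V_{\theta,\nu}(0)$.

**Lemma 7.** *Fix $i\le j$ and $\theta\in\Theta_i$. Uniformly in ν,*

$$\sup|g_{\theta,\nu}/g_*-1|\to0,\qquad\|V_{\theta,\nu}-V_*\|_{\beta_i}\to0.$$

*For large $n$, the function $1-S_{\theta,\nu}$ belongs to $\mathcal B^{\beta_i}_\varepsilon$, and its observation density is $g_{\theta,\nu}$.*

**Proof.** We have $c_l=O(n^{-1/2})$, and $c_l=0$ for $l<i$. Lemma 5 gives $|c_l|\chi_l\le Cn^{(\tau_1-1)/2}\to0$. Since $(\beta_i-1/2)\tau_i=1/2$, it also gives $|c_l|\,\|U_l\|_{\beta_i}\to0$ for $l\ge i$. With Lemma 6, this proves both limits. In particular, $g_{\theta,\nu}$ is a probability density for large $n$, and $V_{\theta,\nu}\to V_*$ uniformly.

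Beyond $x_1$, the function $V_{\theta,\nu}$ equals $V_*$ times a constant tending to 1. On $[0,x_1]$ we have $-V_*'\ge c>0$. If $l=k$ or $\beta_l<3/2$, then $c_l\ge0$ for large $n$, so $c_lU_l$ is nonincreasing. For the other $l$ we have $\tau_l\le1/2$, and so $|c_lU_l'|\le Ce^{-\sqrt L}$. The wavelet part has derivative $o(1)$. Therefore $V_{\theta,\nu}$ is nonincreasing.

Finally, the $p$th moment $p\int y^{p-1}S_{\theta,\nu}(y)\,dy$ converges to that of $F_*$. △

Give the $\nu_\lambda$ independent squared-cosine priors on $[-\bar\nu,\bar\nu]$, so that $I_0=o(n)$. Let $\mathbb E_\theta$ denote expectation over ν and the sample. Write $\widetilde S=1-\widetilde F$, and let Π be the orthogonal projection onto $\mathsf e^\perp$. The loss splits as

$$\|\widetilde S-S\|^2=\|\Pi(\widetilde S-S)\|^2+\langle\widetilde S-S,\mathsf e\rangle^2.\tag{14}$$

**Lemma 8.** *For $i\le j$ and $\theta\in\Theta_i$,*

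$$\liminf_{n\to\infty}\frac nL\,\mathbb E_\theta\|\Pi(\widetilde S-S_{\theta,\nu})\|^2\ge\frac{(1-\eta)A_*}{2\beta_j}.$$

**Proof.** Orthonormality of the wavelets and the choice of $g_Q$ give

$$\int\Big(\sum u_\lambda\omega_\lambda\Big)^2g_{\theta,\nu}^{-1}\le(1+o(1))\sum u_\lambda^2.$$

Apply (11) to each coordinate of $S_{\theta,\nu}$ in an orthonormal basis of $\mathsf e^\perp$, and sum. This yields

$$\mathbb E_\theta\|\Pi(\widetilde S-S_{\theta,\nu})\|^2\ge\frac{1+o(1)}n\sum_\lambda\big\|\Pi\,\mathbb E_\theta\partial_\lambda S_{\theta,\nu}\big\|^2,\qquad\partial_\lambda S_{\theta,\nu}=\frac{\phi_\lambda-\phi_\lambda(0)S_{\theta,\nu}}{V_{\theta,\nu}(0)}.$$

By Lemmas 6 and 7 and the triangle inequality, the square root of the sum is at least

$$(1+o(1))v_*^{-1}\Big(\sum\|\phi_\lambda\|^2\Big)^{1/2}-C.$$

It remains to use Lemma 6 and $A_*=1/(\pi v_*^2)$. △

The second term in (14) is treated by Le Cam's method (see [15]), with ν revealed to the statistician.

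**Lemma 9.** *Suppose that $r_{\beta_i}(\widetilde F,\varepsilon)<\infty$ for at least one $i\le j$. Then there are a subsequence and a rule δ such that, for all $i\le j$ and $\theta\in\Theta_i$,*

$$\liminf\frac nL\,\mathbb E_\theta\langle\widetilde S-S_{\theta,\nu},\mathsf e\rangle^2\ge B_*\mathbf E_\theta(\delta(Z)-\Sigma\theta)^2.$$

**Proof.** By Lemma 5, $\|\bar U_l\|\to0$ and $\bar U_l(0)=(1+o(1))Ld_l$. Hence (13) gives, uniformly in ν,

$$V_{\theta,\nu}(0)-V_{0,\nu}(0)=\Big(\frac{\gamma L}{\pi n}\Big)^{1/2}(\Sigma\theta+o(1)),\qquad\|V_{\theta,\nu}-V_{0,\nu}\|=o(n^{-1/2}).$$

Put $T_n=-(n/(B_*L))^{1/2}\langle\widetilde S-S_{0,\nu},\mathsf e\rangle$. Since $B_*=\gamma\|S_*\|^2/(\pi v_*^2)$, we obtain

$$\frac nL\langle\widetilde S-S_{\theta,\nu},\mathsf e\rangle^2=B_*(T_n-\Sigma\theta+o(1))^2.\tag{15}$$

The likelihood ratio of $(\nu,X_1,\dots,X_n)$ under θ with respect to $\theta=0$ is

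$$\ell_n(\theta)=\prod_{t=1}^n\Big(1+n^{-1/2}\sum_l\theta_ls_l(X_t)\Big),\qquad s_l=\frac1{d_l}\Big(\frac\gamma{\pi L}\Big)^{1/2}\frac{\bar\chi_l}{g_{0,\nu}}.$$

Under $g_{0,\nu}$ the $s_l$ are centered, and $\sup|s_l|=o(\sqrt n)$. On the support of $\chi_l$ we have $g_{0,\nu}\to\gamma$. Hence, by (12), the covariance matrix of the $s_l$ tends to $\operatorname{diag}(1/d_l)$. All of this is uniform in ν.

Under $\theta=0$, therefore, the vector $Z^n$ with coordinates $d_ln^{-1/2}\sum_ts_l(X_t)$ converges in law to $Z\sim\mathcal N(0,\operatorname{diag}(d_l))$. Expanding the logarithm gives

$$\ell_n(\theta)=\ell(\theta,Z^n)+o_P(1),\qquad\ell(\theta,z)=\exp\sum_l\frac{\theta_lz_l-\theta_l^2/2}{d_l}.$$

By assumption and Lemma 7, $\limsup\mathbb E_0T_n^2<\infty$. Along a subsequence, $(T_n,Z^n)$ converges in law to a pair $(T,Z)$ with $\mathbf ET^2<\infty$. Put $\delta(Z)=\mathbf E(T\mid Z)$. The Fatou and Jensen inequalities give

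$$\liminf\mathbb E_0\big[(T_n-\Sigma\theta+o(1))^2\ell_n(\theta)\big]\ge\mathbf E\big[(T-\Sigma\theta)^2\ell(\theta,Z)\big]\ge\mathbf E_\theta(\delta(Z)-\Sigma\theta)^2.$$

Together with (15), this proves the lemma. △

**Proof of Theorem 2.** Fix $j$. If $r_{\beta_i}(\widetilde F,\varepsilon)=\infty$ for all $i\le j$, any rule $\delta_j$ will do. Otherwise, bound the maximal risk from below by the Bayes risk. Then (14) and Lemmas 7–9 give a rule δ with

$$r_{\beta_i}(\widetilde F,\varepsilon)\ge\frac{(1-\eta)A_*}{2\beta_j}+B_*\rho_i(\delta),\qquad i\le j.$$

Let $\alpha,\eta\to0$. By Lemma 1, $A_*\to A$ and $B_*\to B$. Lemma 10(a) supplies a limiting rule $\delta_j$, which proves the statement for fixed ε. Applying Lemma 10(a) again as $\varepsilon\to0$ proves it for $r_{\beta_i}(\widetilde F)$. The whole argument applies along any subsequence. △

## 5. PROOF OF THEOREM 3

*Upper bounds.* Use the whole sample and a kernel $K$ with vanishing first moment. In Lemma 3 take

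$$\widehat V=\widehat V_{1/n},\qquad\widehat v=\widehat V_a(0),\qquad a=n^{-1/\beta}.$$

The proofs of Lemma 2(a), (b) apply unchanged. They give $\mathbf E\|\Delta\|^4\le CL^2/n^2$ and $|\mathbf E\xi|\le Ca^{\beta-1/2}$. By (5),

$$\mu:=\mathbf E\varphi_a^2(X_1)\le\frac1\pi\mathbf E\frac1{X_1+a}+C\,\mathbf E\frac a{(X_1+a)^2},\qquad\mathbf E\varphi_a^4(X_1)\le\frac{C\mu}a.\tag{16}$$

The Sobolev embedding gives $F(y)\le Cy^{\beta-1/2}$. By (1),

$$G(x)\le m^{-1}\int\min(\sqrt y,\ x/\sqrt y)\,dF(y).$$

Hence $G(x)\le Cx^\beta$ if $\beta<1$, and $G(x)\le Cx\log(2+1/x)$ if $\beta=1$.

For $\beta<1$, integration by parts in (16) gives $\mu\le Ca^{\beta-1}$. Then (6) yields $\mathbf E\xi^4\le Ca^{4\beta-2}$, and Lemma 3 bounds the risk by $Ca^{2\beta-1}=Cn^{-2+1/\beta}$.

For $\beta=1$, the second term in the bound for μ is $O(L)$. For the first, (1) gives

$$\mathbf E\frac1{X_1+a}=\frac1{2m}\int k_a\,dF,\qquad k_a(y)=\frac{2\operatorname{arsinh}\sqrt{y/a}}{\sqrt{y+a}}\le\frac{\log(4+4y/a)}{\sqrt{y+a}}.$$

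Here $\int_0^1k_a^2\le(1+o(1))L^3/3$, and $k_a\le C_bL$ on $[b,\infty)$ for every $b\in(0,1)$. Also $\|F'\|_{\mathbf L_2(0,b)}\le\varepsilon+\|F_0'\|_{\mathbf L_2(0,b)}$. Apply the Cauchy–Schwarz inequality on $(0,b)$ and then let $b\to0$. We obtain

$$\mathbf E\xi^2\le\frac{(\varepsilon+o(1))L^{3/2}}{2\sqrt3\,\pi mn},\qquad\mathbf E\xi^4\le\frac{CL^3}{n^2}.$$

By Lemma 3, the risk is at most $v^{-2}\|S\|^2\mathbf E\xi^2+o(L^{3/2}/n)$. Lemma 1 gives the stated constant.

*Lower bound for $\beta<1$.* With the same $a$ and a small $c>0$, put

$$g_1=\Big(1-ca^\beta\int\psi\Big)g_0+ca^{\beta-1}\psi(\cdot/a).$$

Then $V_1=(1-ca^\beta\int\psi)V_0+ca^{\beta-1/2}\Psi(\cdot/a)$ is nonincreasing, and

$$S_1-S_0=\frac{ca^{\beta-1/2}}{V_1(0)}\big(\Psi(\cdot/a)-S_0\big).$$

Since $\|\Psi(\cdot/a)\|_\beta\le Ca^{1/2-\beta}$, we have $F_1\in\mathcal B^\beta_\varepsilon$ for small $c$ and large $n$. Moreover, $\|S_1-S_0\|\asymp a^{\beta-1/2}$. The total variation distance between the laws of the two samples is at most $cna^\beta\int\psi=c\int\psi$, which can be made less than $1/2$. The two-point inequality gives $\mathcal R^n_\beta(\varepsilon)\ge c'a^{2\beta-1}$.

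*Lower bound for $\beta=1$.* Fix $\varepsilon'<\varepsilon$ and put

$$f^\circ(y)=c_ny^{-1/2}\log(ny)\,\mathbf 1\{1/n\le y\le e^{-\sqrt L}\},$$

where $c_n$ is chosen so that $\|f^\circ\|=v_0\varepsilon'$. Thus $c_n\sim\sqrt3\,v_0\varepsilon'L^{-3/2}$. Let $\chi^\circ=\mathcal If^\circ$. The integrals $\int f^\circ$ and $\int\chi^\circ$ tend to zero, and

$$\chi^\circ(x)\ge\underline g(x):=\pi^{-1/2}\int_x^\infty f^\circ(y)y^{-1/2}dy.$$

Take the weight

$$z(t)=\underline g(e^{-t})=\frac{c_n}{\sqrt\pi}\int_{\sqrt L}^t(L-u)\,du,\qquad\sqrt L\le t\le L-\sqrt L,$$

and $z=0$ elsewhere. Then $\bar z\le C\sqrt L$ and $\int z\sim v_0\varepsilon'L^{3/2}/\sqrt{3\pi}$.

For $0\le\theta\le n^{-1/2}$, consider the densities

$$g_\theta=\Big(1-\int\chi^\circ-\theta\int\chi_z\Big)g_0+\chi^\circ+\theta\chi_z.$$

The function $V_\theta=\mathcal Ig_\theta$ is nonincreasing. By Lemma 5, $\theta\|U_z\|_1\to0$. Therefore $V_\theta(0)\to v_0$, $\|S_\theta-S_0\|\to0$, and $\|S_\theta'-S_0'\|\to\varepsilon'$. The $p$th moment converges to that of $F_0$. Thus $F_\theta\in\mathcal B^1_\varepsilon$ for large $n$.

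The function $\underline g$ is nonincreasing. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\int\frac{\chi_z^2}{\underline g}\le\sqrt\pi\iint\frac{z^2(t)q(r)}{\underline g(e^{-t-r})}\,dr\,dt\le\pi\int z.$$

Since $g_\theta\ge\max(\underline g,g_0/2)$ and $\int\chi_z\to0$, the Fisher information of one observation is at most $(1+o(1))\pi\int z$. The functional $\langle S_\theta,S_0\rangle/\|S_0\|$ has derivative $-(1+o(1))v_0^{-1}\|S_0\|\int z$, uniformly in θ. Inequality (11), with $I_0=O(n)$, now gives

$$\mathcal R^n_1(\varepsilon)\ge(1+o(1))\frac{\|S_0\|^2\int z}{\pi v_0^2n}=(1+o(1))\frac{2m_0\|S_0\|^2}{\sqrt3\,\pi^2}\cdot\frac{\varepsilon'L^{3/2}}n.$$

Letting $\varepsilon'\to\varepsilon$ completes the proof. △

## APPENDIX

We collect here the facts about the Gaussian problem and derive Corollaries 2 and 3.

**Lemma 10.** (a) *If rules $\delta^{(s)}$ have bounded risk at $\theta=0$, there is a rule δ with $\rho_i(\delta)\le\limsup_s\rho_i(\delta^{(s)})$ for all $i$.*

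(b) *For every rule and every $\eta>0$ there is a regular rule whose risk exceeds that of the given rule by at most η at each $\theta\in\mathbb R^k$.*

**Proof.** (a) Take a weak limit point in $\mathbf L_2(\mathbf P_0)$. The risk at each θ is convex in the rule and, by the Fatou lemma, lower semicontinuous in this space. It is therefore weakly lower semicontinuous.

(b) Put $u(z)=\delta(z)-\Sigma z$ and $W=Z-\theta$, so that the error is $\Sigma W+u(Z)$. Project $u$ onto $[-b,b]$. If $|\Sigma W|\le b$, the absolute error does not increase. Otherwise the new absolute error is at most $2|\Sigma W|$. For large $b$ the cost is thus uniformly small.

Now let $u$ be bounded, and replace it by the Lipschitz function $\mathbf Eu(z+sW')$, where $W'$ is an independent copy of $W$. Put $W_s=W+sW'$. By the Jensen inequality, the new risk is at most

$$\mathbf E(\Sigma W_s+u(\theta+W_s))^2+Cs.$$

As $s\to0$, the density of $W_s$ converges to that of $W$ in $\mathbf L_1$ with weight $1+|x|^2$. The displayed expression therefore converges to the risk before smoothing, uniformly in θ. △

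For completeness we verify the asymptotics of Φ (cf. [8]). We have

$$\mathbf E(|\zeta|-\lambda)_+^2\le e^{-\lambda^2/2},\qquad\lambda\ge0.\tag{17}$$

Hence, for $s<1$, soft thresholding at $\lambda=\sqrt{2\log(1/s)}$ gives $\Phi(s)\le(1+\lambda)^2$.

Conversely, $\mathbf E\delta(\zeta)^2\le s$ implies $\mathbf P(\delta(\zeta)>1)\le s$. Let $z_s\sim\sqrt{2\log(1/s)}$ be the upper $s$-quantile of ζ, and take $t=z_s-\sqrt{z_s}$. The Neyman–Pearson lemma gives $\mathbf P(\delta(t+\zeta)>1)\to0$. The risk at $t$ is thus at least $(1+o(1))z_s^2$.

Finally, Φ is convex and finite on $(0,\infty)$, and hence continuous there.

**Proof of Corollary 2.** Suppose that $r_{\beta_2}(\widetilde F)\le\sigma^2_{\beta_2}+Bd_1s$. Theorem 2 provides a rule δ with

$$\rho_2(\delta)\le\tau_2+d_1s,\qquad r_{\beta_1}(\widetilde F)\ge A/(2\beta_2)+B\rho_1(\delta).$$

Give $\theta_2$ the prior $\mathcal N(0,b)$, and put $\kappa=b/(b+\tau_2)$. Then $\theta_2-\kappa Z_2$ is independent of $Z$ and has variance $\kappa\tau_2$. By the Jensen inequality, the averaged risk of δ is at least

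$$\kappa\tau_2+\mathbf E_{\theta_1}(\delta'(Z_1)-\theta_1)^2,\qquad\delta'(Z_1)=\mathbf E(\delta(Z)-\kappa Z_2\mid Z_1).$$

The risk of $\delta'$ at zero is therefore at most $d_1s+(1-\kappa)\tau_2$, and so

$$\rho_1(\delta)\ge\kappa\tau_2+d_1\Phi\big(s+(1-\kappa)\tau_2/d_1\big).$$

Let $b\to\infty$. Together with Corollary 1, this proves (4). Letting $s\to0$ in (4) proves the last assertion.

For equality, take

$$\delta_1(z)=z_1+z_2,\qquad\delta_2(z)=\sqrt{d_1}\,\delta(z_1/\sqrt{d_1})+z_2,$$

where δ nearly attains $\Phi(s')$ for some $s'<s$. Apply Lemma 10(b) and Theorem 1, and let $s'\to s$. △

**Proof of Corollary 3.** The efficient estimator for $\beta_-$ shows that $\Lambda<\infty$. Inequality (4) and $\Phi(0+)=\infty$ show that $\Lambda>1$.

For the asymptotic upper bound, fix $\kappa\in(0,1)$. Choose a grid with $\beta_1=\beta_-$ and $\beta_k=\beta_+$, containing $3/2$ if necessary, such that $\tau_{l+1}\ge\kappa\tau_l$ for $l<k$ and $\sum\tau_l\le C_\kappa$. A geometric grid in τ with at most two added points will do. Put $\lambda^2=2\log(1/\tau_k)$.

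We use a variant of Lepskii's method [9]. Let $H_l$ be the interval with center $Z_l+\dots+Z_k$ and radius $\lambda\sqrt{\tau_l}$. Start from $Z_k$ and project successively onto $H_{k-1},\dots,H_1$. The result is a regular rule δ.

For $\theta\in\Theta_i$ and $l\le i$, the center of $H_l$ equals $\Sigma\theta+\sqrt{\tau_l}\,\zeta_l$ with $\zeta_l\sim\mathcal N(0,1)$. After step $i$ the point lies in $H_i$. Each later projection onto $H_l$ gives an absolute error no larger than the maximum of the previous one and $\operatorname{dist}(\Sigma\theta,H_l)$. Hence, by (17),

$$\rho_i(\delta)\le\tau_i\mathbf E(|\zeta|+\lambda)^2+\sum_{l<i}\tau_l\mathbf E(|\zeta|-\lambda)_+^2\le\tau_i\big[(1+\lambda)^2+C_\kappa\big].$$

Apply Theorem 1 with all $\delta_j=\delta$, and use the monotonicity of $r_\beta$ between grid points. Since $\lambda^2\sim2\log\beta_+$ and $(2\beta-1)\sigma_\beta^2$ increases with β,

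$$\Lambda\le(1+o(1))\frac{2B\log\beta_+}{\kappa(2\beta_--1)\sigma^2_{\beta_-}}.$$

Now let $\kappa\to1$.

In particular, $\Lambda=O(\log\beta_+)$, so a nearly optimal estimator has $r_{\beta_+}=O(\beta_+^{-1}\log\beta_+)$. Apply (4) to the pair $\beta_-,\beta_+$ with $s=C\beta_+^{-1}\log\beta_+$. This gives

$$r_{\beta_-}\ge(1+o(1))\frac{2B\log\beta_+}{2\beta_--1},$$

which is the matching lower bound. △
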